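\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Bl}{\underline{B}}
\newcommand{\Bh}{\bar{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sC}{{\cal C}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Sampling and Stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
D\"umbgen and Rogers use a grid to solve the optimal stopping problem for Brownian motion with a reward depending on the minimum, the current value and the maximum. We determine how far their scheme can be improved, for Brownian motion started at the midpoint of a bounded interval and absorbed at its ends, in the worst case over H\"older rewards known through point evaluations. For Lipschitz rewards the scheme takes order $\eps^{-3}$ evaluations to reach accuracy $\eps$. No deterministic method improves this order, and neither does any randomized method which has to deliver a stopping rule. The value, however, can be found by a randomized method with order $\eps^{-3/2}$ evaluations, in nearly that time, and this order is optimal. We find the exact order for every smoothness $r\neq 1/2$, and the order up to logarithms for $r=1/2$.
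\end{abstract}

\section{Introduction.}\label{S0}
When investors join and leave a hedge fund according to its performance, the manager's fees depend on the path of the fund. In the model of D\"umbgen \& Rogers \cite{dr14} they depend on its lowest, final and highest levels, and the manager's problem becomes an optimal stopping problem for Brownian motion. Those authors replace the Brownian motion by a random walk of step $h$, and solve the discrete problem on a bounded interval by one sweep through a three-dimensional grid. For a Lipschitz reward the error is $O(h)$, so accuracy $\eps$ costs order $\eps^{-3}$ evaluations of the reward.

Is it necessary to look at the whole grid? We shall show that a deterministic method cannot reduce the order of this cost, and that randomization does not help in finding a good stopping rule. For the value the answer is different: {\em for Lipschitz rewards, the best randomized method takes order $\eps^{-3/2}$ evaluations.} For rewards of H\"older smoothness $r>1/2$ the order is $\eps^{-3/(1+r)}$. For $r<1/2$ a different obstruction takes over, and the order is $\eps^{-1/r}\log(1/\eps)$. These are worst-case statements, for the absorbed process described in Section \ref{CO}.

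The classical points of comparison are integration, where randomization gains a factor $n^{-1/2}$ in the error from $n$ evaluations, and maximization, where it does not improve the order (Bakhvalov \cite{ba59}, Novak \cite{no88}). For a Lipschitz function of three variables the randomized costs are $\eps^{-6/5}$ and $\eps^{-3}$, and our problem lies strictly between. For discounted dynamic programs with Lipschitz transition densities, Chow \& Tsitsiklis \cite{ct89} found the deterministic complexity and Rust \cite{ru97} introduced random grids. For stopping at a fixed number of dates, the multilevel estimators of Zhou, Wang, Blanchet \& Glynn \cite{zw21} and Syed \& Wang \cite{sw23} have cost at or near $\eps^{-2}$, with constants that grow with the number of dates. These results do not cover the present problem, in which stopping is allowed at all times and the extremes move singularly.

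Our algorithm uses several known devices. The multilevel principle is due to Heinrich \cite{he98} and Giles \cite{gi08}, and Heinrich \& Sindambiwe \cite{hs99} combined it with a deterministic coarse approximation to obtain optimal rates for parametric integrals. The randomly truncated telescoping sum is that of McLeish \cite{mc11} and Rhee \& Glynn \cite{rg15}. Sharing one set of samples among many states goes back at least to \cite{ru97}, and appears in multilevel form in Szpruch, Tan \& Tse \cite{st17}. The new work lies in making these devices stable when the recursion has unboundedly many steps and coefficients which blow up near the running extremes.

In Section \ref{S2} we state the result, split the recursion of \cite{dr14} into interacting one-dimensional recursions, and explain how to sample them. In Section \ref{S3} we construct the rewards which give the lower bounds. Conclusions are in Section \ref{S4}, and the lemmas are proved in the Appendix.

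\section{From stopping to sampling.}\label{S2}
We first say what is being counted. We then put the random walk problem into a convenient form, and finally describe the randomized algorithm.

\subsection{The cost of a stopping problem.}\label{CO}
Let $B$ be a Brownian motion started at $0$, with running minimum $\Bl$ and running maximum $\Bh$, and let $\tau$ be its exit time from $(-1,1)$. Put
\[
X_t=(\Bl_t,B_t,\Bh_t),\qquad V(F)=\sup_{T\le\tau}EF(X_T),
\]
where the supremum is over stopping times. Fix $r>0$ and write $r=r_0+r_1$, with $r_0$ an integer and $0<r_1\le1$. The class $\sC^r$ consists of the functions on $[-1,1]^3$ whose partial derivatives of orders $0,\dots,r_0$ are bounded by 1, those of order $r_0$ being $r_1$-H\"older with constant 1. Thus $\sC^1$ is a Lipschitz class. Distances are in the maximum norm, and $c,C$ denote positive constants depending only on $r$.

An algorithm learns about $F\in\sC^r$ by evaluating it at up to $n$ points, which it may choose adaptively. We define three costs, each being the least $n$ for which some algorithm does the following for every $F\in\sC^r$.
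\begin{itemize}
\item $n^{\rm det}(\eps)$: it is deterministic, and returns $V(F)$ to within $\eps$.
\item $n^{\rm ran}(\eps)$: it may randomize, and with probability at least $2/3$ returns $V(F)$ to within $\eps$.
\item $n^{\rm rule}(\eps)$: it may randomize, and with probability at least $2/3$ returns a stopping time $T\le\tau$ with $EF(X_T)\ge V(F)-\eps$. The rule $T$ makes no further evaluations.
\end{itemize}

\begin{theorem}\label{T1}
Fix $r>0$ and let $\eps\downarrow0$.
\begin{itemize}
\item[(i)] $n^{\rm det}(\eps)\asymp n^{\rm rule}(\eps)\asymp\eps^{-3/r}$.
\item[(ii)] We have
\[
n^{\rm ran}(\eps)\asymp
\begin{cases}
\eps^{-3/(1+r)}&\text{if } r>1/2,\\
\eps^{-1/r}\log(1/\eps)&\text{if } r<1/2.
\end{cases}
\]
If $r=1/2$, then $c\,\eps^{-2}\log(1/\eps)\le n^{\rm ran}(\eps)\le C\eps^{-2}\log^7(1/\eps)$.
\item[(iii)] If $r\le1$, the upper bounds in (ii) are attained by an algorithm whose total number of operations exceeds them by at most a power of $\log(1/\eps)$.
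\end{itemize}
\end{theorem}

\noindent{\sc Remarks.} In (iii) we use the real-number model, with unit cost for evaluations of $F$, elementary operations and coin tosses.

The exponent $3/(1+r)$ has a simple explanation. The manager can choose the level at which to stop, but has little control over the two extremes at that moment. So $V$ behaves like an integral over two variables of a maximum over the third. At resolution $\delta$ there are $\delta^{-2}$ maxima, each costing $\delta^{-1}$ evaluations and each uncertain by $\delta^r$. Their average then fluctuates by $\delta^{r+1}$.

\subsection{Rows and columns.}\label{RC}
Write $V(F;x)$ for the value from a general state $x=(x_1,x_2,x_3)\in[-1,1]^3$, where $x_1\le x_2\le x_3$ and $x_1\le0\le x_3$. For $h=1/N$, write $V^h(F;x)$ for the corresponding value for the symmetric simple random walk on $h\mathbb Z$, absorbed at $\pm1$. The case $x=x'$ of the next result is, apart from absorption, Lemma 2 of \cite{dr14}.

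\begin{lemma}\label{L1}
If $F\in\sC^r$, $x$ is a grid state and $x'$ is any state, then
\[
|V^h(F;x)-V(F;x')|\le C(h+|x-x'|)^{r\wedge1}.
\]
\end{lemma}

\noindent{\sc Proof.} This is given in the Appendix.

\medskip
We only need the values at states where the walk is at one of its extremes:
\[
v(a,b)=V^h(F;(-a,b,b)h),\qquad u(a,b)=V^h(F;(-a,-a,b)h).
\]
For integers $0\le a,b<N$ we call $v(a,\cdot)$ {\em row} $a$, and $u(\cdot,b)$ {\em column} $b$. Their last entries $v(a,N)$ and $u(N,b)$ are values of $F$. For $0\le a,b<N$ put
\[
R=a+b+2,\qquad z_d=(-a,\,b+1-d,\,b)h,\qquad H(g,y)=\max_{1\le d\le R}\frac{g_d-y}{d}.
\]
As observed in \cite{dr14}, for fixed extremes the value is a least concave majorant on $\{-a-1,\dots,b+1\}$. At the point $b$ this majorant is the highest of the chords ending at $b+1$. Hence
\begin{equation}\label{rec}
v(a,b)=v(a,b+1)+H(g,v(a,b+1)),
\end{equation}
where $g_d=F(z_d)$ for $d<R$ and $g_R=u(a+1,b)$. We call \eqref{rec} {\em step} $(a,b)$ of the row. Columns obey the mirror image of \eqref{rec}. From now on, every definition and statement about rows is understood to apply to columns by reflection. Solving all rows and columns takes $O(N^3)$ operations.

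\subsection{Sampling the recursion.}\label{SR}
Put $\Delta_j=2^{-rj}$. Polynomial interpolation on each dyadic cube of side $2^{-j}$ approximates $F$ to within $C\Delta_j$, using at most $C$ evaluations per cube. Subtracting a large enough multiple of $\Delta_j$, we obtain functions with
\begin{equation}\label{Fj}
F_0\le F_1\le F_2\le\dots\le F,\qquad F-F_j\le\kappa\Delta_j,
\end{equation}
where $\kappa$ depends only on $r$. If $r\le1$ we take $F_j$ constant on each cube.

Let $\eps$ be small. We use {\em levels} $l=K,\dots,L$, where
\[
K=\Bigl\lceil\frac{\log_2(1/\eps)}{1+r}\Bigr\rceil,\qquad L=\Bigl\lceil\frac{\log_2(1/\eps)}{r}\Bigr\rceil .
\]
Level $l$ is the random walk problem with $N=N_l=2^{\lceil r\rceil l}$ and reward $F_l$. Its exact solution is $u_l,v_l$, and we shall define estimates $\hat u_l,\hat v_l$. Level $K$ is solved exactly. At the higher levels the last entries of rows and columns are exact, and every row and every column receives an independent {\em mark} $I$, with $P(I\ge i)=2^{-i}$ for $i\ge0$. The mark of a column decides how carefully {\em all} the rows treat the step at which they meet it. As a result, only a few columns need to be known accurately.

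Fix $\theta\in(0,1/4)$ with $\theta<r/2$, and also with $3(1+4\theta)<2r+2$ if $r>1/2$. For a constant $M\ge1$ and $0<\rho\le1$ let
\[
\chi(\rho)=(1+\log(1/\rho))^{-2},\qquad m(\rho)=M\chi(\rho)^{-2}.
\]
Consider step $(a,b)$ of a row at level $l>K$. Its {\em scale} $\rho$ is the least number of the form $2^{-n}$ which is at least $R/(2N)$. Put
\[
\alpha=\frac{a+1}{2N}\le\rho,\qquad \eta=\Delta_l\,\rho^{2\theta}\alpha^{-\theta},\qquad m=m(\rho).
\]
The number $\eta$ is the accuracy we aim for at this step. Let $J$ be the least $j\in[K,l]$ with $\Delta_j\le\eta$, or $l$ if there is none. We need weights
\[
w_j=(1+|j-j_*|)^2,\qquad w'_k=(1+|k-k_*|)^2 .
\]
If $r\le1/2$ we take $j_*=J$ and $k_*=L$. If $r>1/2$ we take $j_*=K$, and define the real number $k_*$ by $2^{-2rk_*}=\eps^22^K$. For $i\ge0$ define
\begin{align}
j(i,d)&=\min\bigl(\{K\le j<J:\ 2^imw_j\Delta_j^2\le d\eta^2\}\cup\{J\}\bigr),\label{jdef}\\
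k(i)&=\min\bigl(\{K\le k<l:\ 2^imw'_k\Delta_k^2\le R\Delta_l^2\}\cup\{l\}\bigr).\label{kdef}
\end{align}
Both are non-decreasing in $i$. The $i$th approximation to the vector $g$ is
\[
g^i_d=F_{j(i,d)}(z_d)\quad(d<R),\qquad g^i_R=U_{k(i)},
\]
where $U_k=\hat u_k(\lfloor(a+1)N_k/N_l\rfloor,\lfloor bN_k/N_l\rfloor)$. With $y=\hat v_l(a,b+1)$ and $I$ the mark of column $b$ at level $l$, we replace \eqref{rec} by
\begin{equation}\label{alg}
\hat v_l(a,b)=y+H(g^0,y)+\sum_{i=1}^{I}2^i\bigl\{H(g^i,y)-H(g^{i-1},y)\bigr\}.
\end{equation}
This defines all the estimates, in order of increasing $l$ and then decreasing $a+b$. The output is $\hat v_L(0,0)$, and most rows and columns are not needed to compute it.

\begin{lemma}\label{L2}
If $M$ is large enough, depending only on $r$, then
\[
E|\hat v_L(0,0)-v_L(0,0)|^2\le C\eps^2 .
\]
\end{lemma}

\begin{lemma}\label{L3}
For such a fixed $M$, the number $\hat v_L(0,0)$ can be computed with an expected number of evaluations satisfying the upper bounds of Theorem \ref{T1}(ii). If $r\le1$, the expected number of operations exceeds those bounds by at most a power of $\log(1/\eps)$.
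\end{lemma}

\noindent{\sc Remarks.} The update \eqref{alg} is not monotone in $y$, and adding up the variances of its steps would give a useless bound. Lemma \ref{L2} rests on the ordering in \eqref{Fj}. It ensures that the noise at a step is matched by a restoring drift at the same step.

\medskip\noindent{\sc Proof of the upper bounds in Theorem \ref{T1}.} Lemmas \ref{L2} and \ref{L3} are proved in the Appendix. By Lemma \ref{L1} and \eqref{Fj}, $|v_L(0,0)-V(F)|\le C\eps$. Run the algorithm with $c\eps$ in place of $\eps$, and abandon it if it exceeds nine times an expected cost bound. Markov's inequality gives the upper bounds in (ii) and (iii). For (i), determine $F_L$ everywhere, using $C2^{3L}$ evaluations, and solve the problem with reward $F_L$. \hfill$\square$

\section{Rewards Which Are Hard to Value.}\label{S3}
We now prove the lower bounds. Fix a smooth $\varphi:\mathbb R\to[0,1]$ which is supported in $(0,1)$ and equals 1 on $[1/3,2/3]$. Let $n$ be large, put $\delta=1/(4n)$, and divide the box
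\[
[-3/4,-1/2]\times[0,1/4]\times[1/2,3/4]
\]
into $n^3$ cubes of side $\delta$. The $n$ cubes which share their first and third sides form a {\em stack}. The {\em bump} in the cube with lowest corner $y$ is $\Delta\prod_i\varphi((x_i-y_i)/\delta)$. Here $\Delta=c\delta^r$, with $c$ so small that every sum of distinct bumps lies in $\sC^r$. We consider rewards which are sums of bumps, with at most one in each stack.

\begin{lemma}\label{L4}
There is $\gamma\ge c\Delta\delta^2$ such that, for every such reward, adding a bump to an empty stack raises the value by at least $\gamma$. The probability that $X$ ever visits a given stack is at most $C\delta^2$.
\end{lemma}

\noindent{\sc Proof.} This is given in the Appendix.

\subsection{Hidden bumps.}
An evaluation reveals at most whether one cube contains a bump, and we give the algorithm that information. Following \cite{ba59}, to defeat every randomized algorithm it is enough to defeat every deterministic algorithm on one random reward.

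\medskip\noindent{\sc The deterministic bound.} Suppose an algorithm makes at most $n^3/2$ evaluations of the reward $F=0$. At least $n^2/2$ stacks contain a cube which it has not examined. Put a bump in one such cube of each. The algorithm cannot tell the result from 0, yet its value is at least $n^2\gamma/2\ge c\delta^r$. Taking $n$ to be a small multiple of $\eps^{-1/r}$ gives $n^{\rm det}(\eps)\ge c\eps^{-3/r}$.

\medskip\noindent{\sc The bound for stopping rules.} Put a bump in a uniformly chosen cube of each stack, independently. Then $V(F)\ge n^2\gamma\ge c_1\Delta$ for a constant $c_1>0$. After $q$ evaluations, call a stack {\em exposed} if its bump has been found or at least $n/2$ of its cubes have been examined. An evaluation in a stack not yet exposed finds the bump with conditional probability at most $2/n$. So the expected number of exposed stacks is at most $4q/n$.

Given the observations, the returned rule $T$ is fixed, and each cube of an unexposed stack holds a bump with probability at most $2/n$. By Lemma \ref{L4}, the average of $EF(X_T)$ over $F$ is at most $\Delta(2/n+Cq/n^3)$. If $q$ is a small multiple of $n^3$, this is below $c_1\Delta/10$. Then $EF(X_T)\ge c_1\Delta/2$ with probability at most $1/5$. Taking $n$ as before gives $n^{\rm rule}(\eps)\ge c\eps^{-3/r}$.

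\medskip\noindent{\sc The randomized bound.} Now let each stack independently be empty with probability $1/2$, and otherwise hold a uniformly placed bump. Allow $n^3/8$ evaluations. At most $n^2/4$ stacks have $n/2$ or more cubes examined. With probability tending to one, at least $3n^2/8$ stacks are empty, and then at least $n^2/8$ are unexposed.

Given the observations the stacks remain independent, and an unexposed stack is occupied with some probability $p\in[1/3,1/2]$. Represent its occupation as the product of a Bernoulli variable of mean $2p$ and an independent fair coin. Condition on everything except these coins, including the places where the bumps would be. With probability tending to one, $V(F)$ is now a function of $n'\ge n^2/16$ fair coins, and turning any one of them on raises it by at least $\gamma$.

The outcomes with $V(F)$ in a given half-open interval of length $\gamma$ therefore form an antichain. Sperner's theorem says that an antichain in $\{0,1\}^{n'}$ has at most $\binom{n'}{\lfloor n'/2\rfloor}\le2^{n'}/\sqrt{n'}$ elements. So the algorithm succeeds with probability at most
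\[
(2\eps/\gamma+1)\,\frac4n+o(1).
\]
This is at most $1/4+o(1)$ when $\eps\le n\gamma/32$. Since $n\gamma\ge c\delta^{1+r}$, we obtain $n^{\rm ran}(\eps)\ge c\eps^{-3/(1+r)}$.

\subsection{Hidden trailing stops.}
For rough rewards a single hidden opportunity is harder to detect than many small ones. For small $\delta$ and integers $t,q\ge1$ with $qt\delta\le1/2$, let
\[
F^{t,q}(x)=\Delta\,\varphi\Bigl(\frac{x_3-x_2}{\delta}-t+1\Bigr)\,\varphi\Bigl(\frac{x_3}{t\delta}-q+1\Bigr),\qquad\Delta=c\delta^r.
\]
These functions lie in $\sC^r$ if $c$ is small. Their supports are disjoint, and their number is
\[
n_0=\sum_{t\ge1}\lfloor1/(2t\delta)\rfloor\ge c\delta^{-1}\log(1/\delta).
\]
With probability at least $1/2$, $B$ reaches $b_1=(q-2/3)t\delta$ before $\tau$. From there, with probability $1/4$, it falls to $b_1-t\delta$ before rising to $b_1+t\delta/3$. On the way, $\Bh-B$ takes the value $(t-1/2)\delta$, and at that moment the reward is $\Delta$. Thus $V(F^{t,q})\ge\Delta/8$.

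Suppose that $\eps<\Delta/16$. A successful algorithm, run on $F=0$, must evaluate in the support of each $F^{t,q}$ with probability at least $1/3$. Otherwise the laws of its outputs on 0 and on $F^{t,q}$ would be less than $1/3$ apart in total variation. It therefore needs $n_0/3$ evaluations, and $n^{\rm ran}(\eps)\ge c\eps^{-1/r}\log(1/\eps)$. This completes the proof of Theorem \ref{T1}. \hfill$\square$

\section{Conclusions.}\label{S4}
For $r\le1$, the scheme of \cite{dr14} uses the optimal order of evaluations among deterministic methods, and among all methods which produce a stopping rule. If only the value is wanted, randomization takes the square root of the cost for Lipschitz rewards, and up to logarithms the cube root when $r\le1/2$. We have not determined the power of the logarithm at $r=1/2$, or the best running time for $r>1$. The constants have not been optimized, and a particular fee structure may be much easier than the worst case.

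There is a large related literature in which the process is known only through a simulator. Goldberg \& Chen \cite{gc18} and Beck, Jentzen, Kleinberg \& Kruse \cite{bj23} give methods suited to high dimensions, and Belomestny \cite{be26} bounds from both sides the cost of finding the value of a discounted problem at one state. In our problem the process is known and the reward is not. The special geometry of Brownian motion and its extremes is what allows exact orders to be found.

\section{Appendix}

\noindent{\sc Proof of Lemma \ref{L1}.}

Embed the walk in $B$ at the successive times $\sigma_n$ at which $B$ has moved by $h$, as in \cite{dr14}. The state of the walk at time $n$ is within $2h$ of $X_t$ for $\sigma_{n-1}\le t\le\sigma_n$. A stopping time $S$ of the walk gives the Brownian stopping time $\sigma_S$. A Brownian stopping time $T\le\tau$ gives the stopping time $\min\{n:\sigma_n\ge T\}$ of the filtration $({\cal F}_{\sigma_n})$. In that filtration $V^h$, evaluated along the walk, is still a supermartingale dominating $F$. Hence $|V^h(F;x)-V(F;x)|\le Ch^{r\wedge1}$.

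Now let $s=|x-x'|$, which we may suppose is less than 1. Drive processes $X,X'$ from $x,x'$ by the same Brownian increments, so that they stay within $s$ of each other. Given $T\le\tau$, stop $X'$ at $T\wedge\tau'$. On $\{\tau'<T\}$, the point $B_{\tau'}$ is within $s$ of an endpoint, say $+1$. Up to time $\tau$, $1-B$ is a non-negative martingale. So, conditionally, $|B_T-B_{\tau'}|$ has mean at most $2s$, the maximum rises by at most $s$, and the minimum changes with probability at most $s$. Thus $E|X_T-X'_{T\wedge\tau'}|\le5s$. Jensen's inequality and symmetry give $|V(F;x)-V(F;x')|\le Cs^{r\wedge1}$. \hfill$\square$

\bigskip\noindent{\sc Proof of Lemma \ref{L2}.}

Write $\|\cdot\|$ for the $L^2$ norm. Constants in this proof do not depend on $M$. For $a,b<N$, give the row entry $(a,b)$ the weight $\omega=(R/(a+1))^\theta$, and the column entry $(a,b)$ the weight $\omega=(R/(b+1))^\theta$. Let $\Theta$ be the least number such that the error of every such entry, at every level $l$, has norm at most $\Theta\Delta_l\omega$.

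At any step, let $i_*$ be the least $i\ge0$ with $2^i>R/m$. Since $\Delta_j>\eta$ for $K\le j<J$, we have $j(i,d)=J$ and $k(i)=l$ for $i\ge i_*$. The estimates thus take finitely many values, and $\Theta<\infty$. It is enough to show that $\Theta\le C$.

\medskip\noindent{\em The noise in one step.} Fix a row step $(a,b)$ at level $l>K$. We condition on all marks except those of columns $0,\dots,b$ of level $l$. This determines $y$ and all the $U_k$, and leaves the law of $I$ unchanged.

For a sequence $(f_i)$ which is constant from $i_*$ on, summation by parts gives
\begin{equation}\label{Gam}
\Gamma(f):=f_0+\sum_{i=1}^I2^i(f_i-f_{i-1})=f_{i_*}+\sum_{i<i_*}\xi_i(f_{i_*}-f_i),
\end{equation}
where $\xi_i=2^i(1_{\{I>i\}}-1_{\{I=i\}})$. The $\xi_i$ are centred and orthogonal, with $E\xi_i^2=2^i$. The map $\Gamma$ is linear, and is non-negative on non-negative non-decreasing sequences.

Let $\bar g^i$ be $g^i$ with its last entry replaced by the exact value $u_l(a+1,b)$. Put $\bar H_i(y)=H(\bar g^i,y)$, $\bar g=\bar g^{i_*}$ and $\bar H=\bar H_{i_*}$. These functions are not random, and $\bar H_i$ is non-decreasing in $i$. With $Z_k=U_k-u_l(a+1,b)$ we have $|H(g^i,y)-\bar H_i(y)|\le|Z_{k(i)}|/R$. Applying \eqref{Gam} to these differences gives
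\begin{equation}\label{split}
\bigl|\hat v_l(a,b)-y-\Gamma(\bar H_\cdot(y))-\nu_b\bigr|\le|Z_l|/R,
\end{equation}
where $\nu_b$ is conditionally centred and
\[
\|\nu_b\|^2\le R^{-2}\sum_{i<i_*}2^i(\|Z_l\|+\|Z_{k(i)}\|)^2.
\]
The entry defining $U_k$ is either exact or has weight at most $(2R/(b+1))^\theta$. By Lemma \ref{L1} and \eqref{Fj}, its exact value is within $C\Delta_k$ of $u_l(a+1,b)$. So $\|Z_k\|\le C(1+\Theta)\Delta_k(R/(b+1))^\theta$. By \eqref{kdef}, grouping the terms with the same $k(i)$,
\[
\sum_{i<i_*}2^i\Delta_{k(i)}^2\le\frac{2R\Delta_l^2}{m}\Bigl(1+\sum_k\frac1{w'_k}\Bigr)\le\frac{CR\Delta_l^2}m .
\]
Therefore
\begin{equation}\label{nu}
\|\nu_b\|^2\le\frac{C(1+\Theta)^2\Delta_l^2}{mR}\Bigl(\frac R{b+1}\Bigr)^{2\theta}.
\end{equation}

Next suppose that, given the conditioning, we have an index $d$ and numbers $D_i$ with $0\le D_i\le(\bar g_d-\bar g^i_d)/d$. Then $D_i=0$ if $d=R$ or $j(i,d)=J$, and otherwise $D_i\le\kappa\Delta_{j(i,d)}/d$. For $j<J$, \eqref{jdef} shows that the sum of $2^i$ over those $i$ with $j(i,d)=j$ is at most $2d\eta^2/(w_j\Delta_j^2)$. Since $\Delta_j>\eta$, there is a constant $C_0\ge1$ such that
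\begin{equation}\label{zeta}
\Bigl|\sum_{i<i_*}\xi_iD_i\Bigr|\le C_0\eta,\qquad {\rm Var}\Bigl(\sum_{i<i_*}\xi_iD_i\Bigr)\le\frac{C_0\eta^2}d,
\end{equation}
the variance being conditional.

\medskip\noindent{\em The restoring drift.} Let ${\cal E}_b=\hat v_l(a,b)-v_l(a,b)$. Let $Y$ be either of the sequences ${\cal E}-\eta$ and $-{\cal E}-(\kappa+1)\eta$, and correspondingly put $P_b=|Z_l|/R\pm\nu_b$. We claim that
\begin{equation}\label{drift}
Y_b\le
\begin{cases}
(1-1/R)Y_{b+1}-\lambda_b\eta+\zeta_b+P_b&\text{if }Y_{b+1}>0,\\
C_0\eta+P_b&\text{if }Y_{b+1}\le0.
\end{cases}
\end{equation}
Here $\lambda_b\in(0,1]$ is {\em not random}, and $\zeta_b$ is conditionally centred, with $|\zeta_b|\le C_0\eta$ and conditional variance at most $C_0\lambda_b\eta^2$. We set $\zeta_b=0$ when $Y_{b+1}\le0$.

Put $y^*=v_l(a,b+1)$ and $H^*=v_l(a,b)-y^*$. Since $0\le F_l-F_J\le\kappa\eta$,
\[
\bar H(y^*)\le H^*\le\bar H(y^*-\kappa\eta).
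\]
The function $\bar H$ is convex, with slopes in $[-1,-1/R]$.

Take first $Y={\cal E}-\eta$. Let $d$ attain the maximum in $\bar H(y)$. By \eqref{Gam}, $\Gamma(\bar H_\cdot(y))$ equals $\bar H(y)$ plus a sum to which \eqref{zeta} applies. Let $1/\lambda_b$ be an index attaining the maximum in $\bar H(y^*+\eta)$. If $Y_{b+1}>0$, then $y>y^*+\eta$, so $1/d\le\lambda_b$ by convexity, and
\[
\bar H(y)\le\bar H(y^*+\eta)-Y_{b+1}/R\le H^*-\lambda_b\eta-Y_{b+1}/R .
\]
If $Y_{b+1}\le0$, then $y+\bar H(y)\le y^*+\eta+H^*$, because $y+\bar H(y)$ is non-decreasing in $y$. With \eqref{split}, these inequalities give \eqref{drift}.

Now take $Y=-{\cal E}-(\kappa+1)\eta$. Let $d=1/\lambda_b$ attain the maximum in $\bar H(y^*-\kappa\eta)$, and put $f=(\bar g_d-y)/d$. Then
\[
H^*+\lambda_b(Y_{b+1}+\eta)\le f\le\bar H(y).
\]
The sequence $(\bar H_i(y)-f)^+$ is non-negative and non-decreasing. Hence
\[
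\Gamma(\bar H_\cdot(y))\ge\Gamma(\bar H_\cdot(y)\wedge f)=f+\sum_{i<i_*}\xi_iD_i,
\]
where $D_i=(f-\bar H_i(y))^+\le(\bar g_d-\bar g^i_d)/d$. By \eqref{split},
\[
Y_b\le(1-\lambda_b)Y_{b+1}-\lambda_b\eta-\sum_{i<i_*}\xi_iD_i+P_b .
\]
Since $1/R\le\lambda_b\le1$, this and \eqref{zeta} give \eqref{drift}.

\medskip\noindent{\em One block.} Call the steps of a row which have the same scale a {\em block}. On a block, $\eta$ and $m$ are constant. Writing $R_s=a+s+2$, we have $N\rho<R_s\le2N\rho$ there, and since $2\theta<1$,
\begin{equation}\label{avg}
\sum_{s\text{ in a block}}\frac1{R_s}\Bigl(\frac{R_s}{s+1}\Bigr)^{2\theta}\le C.
\end{equation}
Let $b'-1$ be the largest index in the block of $b$. Start from $W_{b'}=0$ and $Q_{b'}=|{\cal E}_{b'}|$, and define backwards
\[
W_s=(W_{s+1}+\zeta_s-\lambda_s\eta)^+,\qquad Q_s=\bigl((1-1/R_s)Q_{s+1}+P_s\bigr)^+ .
\]
Induction using \eqref{drift} gives $Y_s\le C_0\eta+W_s+Q_s$.

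To bound $W$, put $\mu=1/(2C_0)$ and $\Phi(w)=e^{\mu w/\eta}-1-\mu w/\eta$. Conditionally,
\[
Ee^{\mu\zeta_s/\eta-\mu\lambda_s}\le(1+\mu^2C_0\lambda_s)e^{-\mu\lambda_s}\le e^{-\mu\lambda_s/2}\le1-\mu\lambda_s/4 .
\]
Since $\Phi(w^+)\le\Phi(w)$ and $\lambda_s$ is not random, it follows that
\[
E\Phi(W_s)\le(1-\mu\lambda_s/4)\,E\Phi(W_{s+1})+\mu\lambda_s .
\]
So $E\Phi(W_s)\le4$ throughout the block, and $\|W_b\|\le C\eta$.

To bound $Q$, put
\[
\beta_s=\prod_{t=b}^{s-1}\Bigl(1-\frac1{R_t}\Bigr)=\frac{a+b+1}{a+s+1},\qquad\pi_s=\frac{\beta_s}{R_s},
\]
and write ${\cal E}'_s=\hat u_l(a+1,s)-u_l(a+1,s)$. Unrolling the recursion shows that, for both choices of $Y$,
\[
Q_b\le\beta_{b'}|{\cal E}_{b'}|+\sum_{s=b}^{b'-1}\pi_s|{\cal E}'_s|+\max_{b\le t<b'}\Bigl|\sum_{s=b}^t\beta_s\nu_s\Bigr| .
\]
The $\nu_s$ are martingale differences as $s$ decreases. By Doob's inequality, \eqref{nu} and \eqref{avg}, the last term has norm at most $C(1+\Theta)\Delta_lm^{-1/2}$. Taking the larger of the two bounds for $\pm{\cal E}_b$, we conclude that
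\begin{equation}\label{block}
\|{\cal E}_b\|\le\beta_{b'}\|{\cal E}_{b'}\|+\sum_{s=b}^{b'-1}\pi_s\|{\cal E}'_s\|+C\eta+C(1+\Theta)\Delta_lM^{-1/2}\chi(\rho).
\end{equation}

\medskip\noindent{\em All blocks.} On a block of scale $\rho'\ge\rho$ we have $\beta_s\le2\rho/\rho'$. Summing over dyadic $\rho'\in[\rho,1]$,
\begin{equation}\label{geo}
\sum_{\rho'}\frac\rho{\rho'}\chi(\rho')\le C\chi(\rho),\qquad
\sum_{\rho'}\frac\rho{\rho'}(\rho')^{2\theta}\alpha^{-\theta}\le C\rho^{2\theta}\alpha^{-\theta}\le C\chi(\rho)\omega .
\end{equation}
Let $e$ be the norm of the error, as a function on the row and column entries of level $l$ with $a,b<N$. Regard $\chi=\chi(\rho)$ and $\omega$ as functions on the same set. Let $\Pi$ be the kernel which takes the row entry $(a,b)$ to the column entry $(a+1,s)$ with mass $\pi_s$, for $b\le s<N$, and which acts symmetrically on column entries. Mass sent to a last entry is discarded. Iterating \eqref{block} along the row, and using ${\cal E}_N=0$ and \eqref{geo}, gives
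\begin{equation}\label{ren}
e\le\Pi e+C(1+\Theta M^{-1/2})\Delta_l\,\chi\omega .
\end{equation}
By \eqref{avg} and \eqref{geo}, $\Pi(\chi\omega)\le C\chi$.

The chain with kernel $\Pi$ can be generated by letting $R$ increase one unit at a time, and switching between row and column with probability $1/R$ each time. It is killed after finitely many moves. Each switch at $R$ leads to an entry with $a+b+2=R+1$, and the sum of $1/R$ over one scale is bounded. Therefore $\sum_{n\ge0}\Pi^n\chi\le1+C\sum_\rho\chi(\rho)\le C$. Iterating \eqref{ren} now yields
\[
e\le C(1+\Theta M^{-1/2})\Delta_l\,\omega .
\]
This holds at every level, so $\Theta\le C(1+\Theta M^{-1/2})$. Choosing $M\ge4C^2$ gives $\Theta\le2C$. \hfill$\square$

\bigskip\noindent{\sc Proof of Lemma \ref{L3}.}

Level $K$ costs $O(2^{3K})$ evaluations. The last entries of the rows and columns lie on two edges of $[-1,1]^3$, and cost $O(2^L)$ in all. Both amounts are within the stated bounds. By symmetry it remains to consider the steps of rows. We repeatedly use $P(2^I>x)\le1/x$.

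\medskip\noindent{\em Which rows are needed.} Row $a$ of level $k>K$ can be consulted only by a column step $(a',b)$ of a level $l\ge k$ with $\lfloor a'N_k/N_l\rfloor=a$. By \eqref{kdef}, this requires the mark $I$ of row $a'$ at level $l$ to satisfy
\[
2^I\,m\Bigl(\frac{a'+1}{2N_l}\Bigr)w'_{k-1}\Delta_{k-1}^2>(a'+1)\Delta_l^2 .
\]
Call row $a$ of level $k$ {\em active} if $a=0$, or if this inequality holds for some such $l$ and $a'$. We compute only the active rows and columns. For $a\ge1$, sum over the $N_l/N_k$ values of $a'$, all at least $aN_l/N_k$, and then over $l\le L$. This gives
\begin{equation}\label{act}
P(\text{row $a$ of level $k$ is active})\le\frac{C\,m(\alpha)\,w'_k}{a+1}\Bigl(\frac{\Delta_k}\eps\Bigr)^2,
\end{equation}
with $\alpha=(a+1)/(2N_k)$. The bound is trivial for $a=0$. Activity of rows depends only on the marks of rows.

\medskip\noindent{\em Which cubes are needed.} Fix $K<j\le l$ and put $\delta=2^{-j}\ge h=1/N_l$. A step needs $F_j(z_d)$ only if $j\le j(I,d)$. By \eqref{jdef} and the definition of $J$, this implies
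\begin{equation}\label{need}
A_j\ge c\quad\text{and}\quad d\le C2^IA_j,\qquad\text{where }A_j=mw_j(\Delta_j/\eta)^2 .
\end{equation}
Label the cube with lowest corner $(-p,q-t,q)\delta$ by $(p,q,t)$. It meets at most $\delta/h$ rows and $\delta/h$ columns, and its points $z_d$ have $d\ge(t-1)\delta/h$. Consider any family of row steps at level $l$ for which $A_j\le A$. The event that one of them needs this cube is contained in an event which depends only on the marks of columns, and which has probability at most
\begin{equation}\label{cube}
CA/(t+1).
\end{equation}
For $t\ge2$ this follows by summing over the columns, and for $t\le1$ from the first part of \eqref{need}. Each cube is evaluated only once. For each $j$ we set aside the boundedly many cubes within $2\delta$ of the origin, at a total cost of $O(L)$.

\medskip\noindent{\em The case $r\le1/2$.} Suppose first that $r<1/2$. Fix a row of level $l$ and a block of scale $\rho$. If $\rho<\delta$, the block meets only cubes which were set aside. Otherwise it meets at most $3\rho/\delta$ values of $q$. Summing \eqref{cube} over $t$, $q$ and $j$, the expected number of cubes it needs is at most
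\[
CL\rho\,m\,\eta^{-2}\sum_{K<j\le J}w_j2^{(1-2r)j}\le CL\rho\,m\,\eta^{-1/r},
\]
because $j_*=J$, and $2^J\le2\eta^{-1/r}$ when $J>K$. Now $\eta^{-1/r}=2^l\rho^{-2\theta/r}\alpha^{\theta/r}$ and $2\theta<r$. So the sum over the blocks of the row is at most $CL2^l\alpha^{\theta/r}$. By independence we may multiply this by \eqref{act}. Since $\sum_am(\alpha)\alpha^{\theta/r}/(a+1)\le C$, the total is at most
\[
CL\eps^{-2}\sum_{l\le L}w'_l2^{(1-2r)l}\le CL\eps^{-1/r}.
\]
If $r=1/2$, each of the two weighted sums contributes an extra factor $O(L^3)$, and the total is $O(L^7\eps^{-2})$.

\medskip\noindent{\em The case $r>1/2$.} Here we must also use the fact that different rows share cubes. For a cube not set aside, put $x=(p+1)\delta$ and $z=(t+1)\delta$. Every step which meets it has $\rho\ge cx$, so that $m\le Cx^{-\theta}$ and $\eta\ge\Delta_l\rho^\theta\ge c\Delta_lx^\theta$. Write
\[
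n=j-K,\qquad\Lambda=(\Delta_l/\eps)^22^{-K}=2^{-2r(l-k_*)} .
\]
By \eqref{act}, the probability that some row of level $l$ meeting the cube is active is at most
\[
Cw'_l(\Delta_l/\eps)^2\,\delta\,x^{-1-\theta}=Cw'_l\,\Lambda\,2^{-n}x^{-1-\theta}.
\]
For $p\ge2$ this follows by summing over the rows, and for $p\le1$ it is trivial. By \eqref{cube} and $\Delta_K/\eps\asymp2^K$, the required event for the columns has probability at most
\[
Cw_j(\Delta_j/\Delta_l)^2x^{-3\theta}\delta/z\le Cw_j\,\Lambda^{-1}2^{-(2r+1)n}x^{-3\theta}z^{-1}.
\]
These two events are independent. Choose
\[
\frac3{2r+2}<s_1<s_2<\frac1{1+4\theta}.
\]
Let $(s,s')=(s_1,s_2)$ if $\Lambda\ge1$, and $(s,s')=(s_2,s_1)$ otherwise. A bound on a probability remains valid when raised to a power in $(0,1)$, so we raise the first bound to the power $s$ and the second to the power $s'$. In their product the exponents of $1/x$ and $1/z$ are less than 1, so these factors sum to at most $C2^{3j}$ over the cubes. The expected total is therefore at most
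\[
C2^{3K}\sum_lw'_l\,2^{-2r(s_2-s_1)|l-k_*|}\ \sum_{n\ge1}(1+n)^2\,2^{(3-(2r+2)s_1)n}\le C2^{3K},
\]
which is $O(\eps^{-3/(1+r)})$.

\medskip\noindent{\em Operations.} Let $r\le1$, so that $N_l=2^l$, and write $\lesssim$ for an inequality up to a constant times a power of $L$. Solving level $K$, drawing the marks and finding the active rows take $\lesssim2^{3K}+2^L$ operations on average. Values of $F_j$ already found are kept in a search tree.

A step requires $H(g^i,y)$ for $i\le I\wedge i_*$, and $i_*=O(L)$. By \eqref{Fj}, $H(g^i,y)$ is the largest of $(g^i_R-y)/R$ and the numbers
\[
\max\{(F_j(z_d)-y)/d:\ d<R,\ j(i,d)\ge j\},\qquad K\le j\le J.
\]
Each range of $d$ here is an initial segment. Since $F_j$ is constant on cubes, only the first and last admissible point in each cube need be examined.

For $j>K$, \eqref{need} with $i$ in place of $I$ shows that this takes $\lesssim1+2^{j-l}2^iA_j$ operations. As $P(I\ge i)=2^{-i}$, the expectation of the sum over $i$ is $\lesssim1+2^{j-l}A_j$.

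For $j=K$, the admissible points lie in the cubes with one pair of labels $(p,q)$. Apart from boundedly many cubes at the two ends, they are the same for all steps with those labels. We store in advance the upper convex hull of the graph of $F_K$ over these common points, which takes $\lesssim2^{3K}$ operations for all levels and labels together. The maximum over them is given by a tangent from $(b+1,y)$ to the hull, and is found by binary search.

Finally, $\eta\ge\Delta_l\rho^\theta$, and the average of $\rho^{-2\theta}$ along a row is bounded. So a row of level $l$ takes on average $\lesssim\sum_{j=K}^l2^j(\Delta_j/\Delta_l)^2$ operations, by a bound which involves only the marks of columns. By \eqref{act}, the expected number of active rows is $\lesssim(\Delta_l/\eps)^2$. The total is
\[
\lesssim\ \eps^{-2}\max_{K\le j\le L}2^{(1-2r)j}\ \asymp\ \max\{\eps^{-3/(1+r)},\eps^{-1/r}\},
\]
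as required. \hfill$\square$

\end{document}
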